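# Hermite interpolation and data processing errors on Riemannian manifolds of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We address two error questions for computations in normal coordinates on a complete Riemannian manifold whose sectional curvature is bounded in absolute value.

First, Zimmermann's asymptotic relation between tangent space errors and manifold errors is replaced by a formula with an averaged sectional curvature and an explicit remainder. The upper bound on the remainder holds for all angles and is sharp at every radius. A lower bound holds for data that are small relative to the curvature bound and the injectivity radius.

Second, for step sizes $h$ below an explicit threshold, we bound the error of Zimmermann's cubic Hermite interpolant by an explicit multiple of $h^4$. It involves only the curvature bound and covariant derivatives of the sampled curve. More generally, bounds on $m$ derivatives of the curvature tensor give order $m+4$, uniformly over manifolds and sufficiently regular curves, for linear schemes in normal coordinates that reproduce polynomials of degree $m+3$. No fixed linear scheme does better in the worst case. For $m=0$, the same barrier holds for every deterministic method with fixed nodes and a fixed number of exponential and logarithm evaluations.

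## 1. Introduction

Let $f:[0,h]\to\mathcal M$ be a curve on a Riemannian manifold, and let $q=f(0)$. The local Hermite problem asks for a curve $c$ that has the same positions and velocities as $f$ at $0$ and $h$. Zimmermann [20, Thm. 2.1] showed that it is solved by
$$c=\operatorname{Exp}_q\circ H\gamma,\qquad \gamma=\operatorname{Log}_q\circ f,\tag{1.1}$$
where $H$ is cubic Hermite interpolation in $T_q\mathcal M$. (We have reversed time, since the center in [20] is the right endpoint.)

To assess such methods, consider an exact datum $\Delta\in T_q\mathcal M$ and an approximation $\tilde\Delta$. Denote their norms by $\delta,\tilde\delta$, their angle by $s_0$, their span by $\sigma$, and their images under $\operatorname{Exp}_q$ by $p,\tilde p$. The error theorem [20, Thm. 3.1] states that
$$\operatorname{dist}(p,\tilde p)\le|\delta-\tilde\delta|+s_0\delta\Big(1-\frac{\sec(\sigma)}6\delta^2+o(\delta^2)\Big)+\mathcal O(s_0^2).\tag{1.2}$$

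Two things keep (1.2) from giving an error guarantee for (1.1). Its remainders are unspecified. Moreover, the classical bound for $\gamma-H\gamma$ requires $\gamma^{(4)}$, and already the second derivative of $\operatorname{Log}_q$ involves derivatives of the curvature tensor. This paper removes both obstacles.

### 1.1. Original contributions

Let $\mathcal M$ be complete with $|\sec|\le K$.

(1) Put $\epsilon=|\Delta-\tilde\Delta|$, $\rho=\max(\delta,\tilde\delta)$ and $W=\delta\tilde\delta\sin s_0$. Theorem 3.1 gives
$$\operatorname{dist}(p,\tilde p)^2=\epsilon^2-\tfrac13\bar K\,W^2+\eta\,K^2\rho^2W^2,$$
where $\bar K$ is an explicit average of sectional curvatures. We find the best upper bound for $\eta$ at every radius $\rho$. If $K\rho^2\le1$, $K\epsilon^2\le1$ and $1.2\,\epsilon<\operatorname{inj}(p)$, then $-\frac12\le\eta\le\frac1{20}$.

(2) Let $V_j$ be the maximal norm of the $j$-th covariant derivative of $\dot f$. We obtain the following results on interpolation.

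- (i) If $L=V_0h<\operatorname{inj}(q)$ and $KL^2\le1$, then the interpolant (1.1) satisfies
$$\operatorname{dist}(f(t),c(t))\le\Big(1+\frac{KL^2}4\Big)\Big(\frac{V_3}{384}+\frac{KV_0^2V_1}{8}\Big)h^4 .$$
Neither the dimension nor any derivative of the curvature enters (Theorem 4.2).
- (ii) Suppose that $R,\dots,\nabla^mR$, $V_0,\dots,V_{m+3}$ and $1/\operatorname{inj}(q)$ are bounded. Then the best worst-case order of a fixed linear scheme in normal coordinates is exactly $m+4$ (Theorems 4.3 and 5.1).
- (iii) Under the same bounds, no deterministic method with fixed nodes and a fixed number of Exp and Log evaluations exceeds order $2m+4$ (Theorem 5.2). For $m=0$, the method (1.1) therefore has optimal order among all such methods.

### 1.2. Related work

The closest non-asymptotic versions of (1.2) use the extreme curvatures of the manifold. Jacobsson, Vandebril, Van der Veken and Vannieuwenhoven [7, Thm. 3] apply Toponogov's theorem. They obtain $\operatorname{dist}(p,\tilde p)\le\epsilon$ for $\sec\ge0$, and
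$$\operatorname{dist}(p,\tilde p)\le\epsilon+\frac2\kappa\operatorname{arsinh}\frac{\epsilon\sinh\kappa\rho}{2\rho}\tag{1.3}$$
for $\sec\ge-\kappa^2$. Sharon and Wendland [18, Thm. 3.5] give the bound $\epsilon\sinh(\kappa\rho)/(\kappa\rho)$ and a corresponding lower bound. Proposition 3.2 below improves both of these upper bounds to a sharp one.

For manifolds with $|\sec|\le K$, such comparisons leave a relative uncertainty of order $K\rho^2$. Theorem 3.1 reduces it to order $K^2\rho^4$ by using the curvature that the data actually meet.

Approximating geodesic triangles by curvature integrals goes back to Synge [19, Ch. II], and Taylor expansions of the distance can be found in [15]. What Theorem 3.1 adds is an explicit remainder that is proportional to $W^2$ and free of curvature derivatives. Curvature corrections on symmetric spaces are studied in [4].

Fourth-order convergence is known for the retraction-based Hermite scheme of Séguin and Kressner [17]. Hardering and Wirth [6] prove it for variational cubic splines, assuming bounds on the curvature and its derivatives. Jensen and Zimmermann [8] and Li, Niu and Zhou [12] transfer coordinate errors to the manifold, so their bounds rest on the smoothness of the coordinate function. Second-order bounds for Exp that involve $\nabla R$ are given in [11]. We know of no earlier fourth-order interpolation bound in terms of sectional curvature alone, nor of the order barriers above.

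The tools in Section 2 are classical, see Buser and Karcher [1, §6]. McPherson and Maggioni [13, Lemma 14] also compare a curve with its Cartan development under sectional curvature bounds, for a different purpose. Section 5.2 uses the resisting oracle technique. In [3] this technique is applied to a function on a fixed manifold, whereas we perturb the metric.

### 1.3. Organization

Section 2 collects estimates in parallel frames. Section 3 treats error propagation and Section 4 treats interpolation errors. Section 5 constructs the examples behind the order barriers, and Section 6 concludes.

### 1.4. Notational specifics

Manifolds are smooth, connected and complete. Unless stated otherwise, $|\sec|\le K$ with $K>0$. We write $|x\wedge y|^2=|x|^2|y|^2-\langle x,y\rangle^2$. The sign of $R$ is fixed by $\langle R(x,y)y,x\rangle=\sec(x,y)|x\wedge y|^2$. Tensors are measured in the operator norm, $D$ is the covariant derivative along a curve, and $S(\lambda)=\sinh(\lambda)/\lambda$.

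We use four standard facts.

- **(F1)** $|R(x,y)z|\le\frac43K|x||y||z|$ (Berger's inequality [9]).
- **(F2)** Let $r=\operatorname{dist}(p,\cdot)<\min(\operatorname{inj}(p),\pi/\sqrt K)$ and $y=\sqrt Kr$. The Hessian of $r^2/2$ fixes the radial direction, and its other eigenvalues lie in $[y\cot y,\,y\coth y]$ [10, Ch. 11].
- **(F3)** Let $\sec\ge-\kappa^2$ with $\kappa\ge0$. If one side of a geodesic hinge is minimizing, then its endpoints are at most as far apart as those of the same hinge in the model plane of curvature $-\kappa^2$ (Toponogov [2, Thm. 2.2]).
- **(F4)** If $\operatorname{inj}(p)<\pi/\sqrt K$, there is a geodesic loop at $p$ of length $2\operatorname{inj}(p)$ (Klingenberg [5, Ch. 13]).

## 2. Normal coordinates in parallel frames

### 2.1. The radial frame

For $x\in T_q\mathcal M$, let $P_x$ be parallel transport along $s\mapsto\operatorname{Exp}_q(sx)$, $0\le s\le1$. Put $\theta_x=P_x^{-1}d(\operatorname{Exp}_q)_x$. Let $R_x$ be the curvature tensor at $\operatorname{Exp}_q(x)$, pulled back by $P_x$.

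The Jacobi equation for $J(s)=\theta_{sx}(sw)$ reads
$$J(s)=sw-\int_0^s(s-s')\,T_{s'}J(s')\,ds',\qquad T_s=R_{sx}(\cdot,x)x.\tag{2.1}$$
We also need the skew-symmetric operator
$$\omega_x(w)=\int_0^1R_{sx}(x,J(s))\,ds,\tag{2.2}$$
which is linear in $w$. The operator $T_s$ is symmetric, with $T_sx=0$ and $\|T_s\|\le K|x|^2$. Hence
$$\theta_xx=x,\qquad\theta_x(x^\perp)\subset x^\perp,\qquad\omega_x(x)=0.\tag{2.3}$$

**Lemma 2.1.** *Let $\lambda=\sqrt K|x|$. Then*
$$\|\theta_x-I\|\le S(\lambda)-1,\qquad\Big\|\theta_x-I+\int_0^1s(1-s)T_s\,ds\Big\|\le S(\lambda)-1-\frac{\lambda^2}6.\tag{2.4}$$
*If $\lambda\le1$, then $\|\theta_x-I\|\le0.18$ and*
$$|\theta_xw-w|\le0.18K|x|\,|x\wedge w|,\quad\|\omega_x(w)\|\le0.73K|x\wedge w|,\quad|x\wedge\theta_xw|\ge0.82|x\wedge w|.\tag{2.5}$$

*Proof.* The $k$-th term of the Picard series of (2.1) has norm at most $\lambda^{2k}s^{2k+1}|w|/(2k+1)!$. Summing gives (2.4) and $|J(s)|\le|w|\sinh(\lambda s)/\lambda$.

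In (2.5) we may assume $w\perp x$, by (2.3). For $\lambda\le1$ we have $S(\lambda)-1\le(\sinh1-1)\lambda^2\le0.18\lambda^2$, which gives the claims on $\theta_x$. By (F1), $\|\omega_x(w)\|\le\frac43(\cosh1-1)K|x||w|\le0.73K|x||w|$. ∎

### 2.2. The frame along a curve

Let $\Pi_t$ be a parallel orthonormal frame along a $C^2$ curve $c$, viewed as a family of linear isometries onto $T_{c(t)}\mathcal M$. Set
$$u=\Pi_t^{-1}\dot c,\qquad z(t)=\int_0^tu.$$
The curve $z$ is the Cartan development of $c$. Its derivatives, as far as they exist, satisfy $|z^{(j+1)}|=|D^j\dot c|$.

**Lemma 2.2.** *(i) If $c(t)=\operatorname{Exp}_q(x(t))$ and $\Pi_0=P_{x(0)}$, then $Q(t)=P_{x(t)}^{-1}\Pi_t$ is orthogonal and*
$$\theta_x\dot x=Qu,\qquad\dot Q=-\omega_x(\dot x)Q,\qquad Q(0)=I.\tag{2.6}$$

*(ii) Let $r=\operatorname{dist}(c(0),\cdot)$, and suppose that $r<\operatorname{inj}(c(0))$ and $\sqrt Kr\le1.2$ along $c$. Then $X=\Pi_t^{-1}\operatorname{grad}(r^2/2)$ satisfies $|X|=r$ and*
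$$\dot X=u+Au,\qquad A=A^T,\quad AX=0,\quad\|A\|\le\tfrac38Kr^2.\tag{2.7}$$

*Proof.* (i) The first identity follows from the definitions. Along $\Gamma(s,t)=\operatorname{Exp}_q(sx(t))$, consider the frame $P=P_{sx(t)}$ and write $D_tP=P\Omega$. Since $D_sP=0$, we have $D_sD_tP=R(\partial_s\Gamma,\partial_t\Gamma)P$. This means $\partial_s\Omega=R_{sx}(x,J(s))$, where $J$ is formed with $w=\dot x$.

As $\Omega(0,t)=0$, it follows that $\Omega(1,t)=\omega_x(\dot x)$. The equation for $Q$ now expresses $D_t(P_{x(t)}Q)=0$.

(ii) Let $I+A$ be the Hessian of $r^2/2$ in the frame $\Pi_t$, and apply (F2). We have $y\coth y-1\le y^2/3$. The function $(1-y\cot y)/y^2$ is increasing and is below $3/8$ at $y=1.2$. ∎

## 3. Error propagation

We keep the notation $\delta,\tilde\delta,s_0,\sigma,\epsilon,\rho$ and $W=|\Delta\wedge\tilde\Delta|$ from the introduction.

**Theorem 3.1.** *Let $|\sec|\le K$, let $\Delta,\tilde\Delta\in T_q\mathcal M$ be linearly independent, and put $p=\operatorname{Exp}_q(\Delta)$, $\tilde p=\operatorname{Exp}_q(\tilde\Delta)$. With $x(t)=(1-t)\Delta+t\tilde\Delta$, define the average*
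$$\bar K=\int_0^1\!\!\int_0^16s(1-s)\sec\big(P_{sx(t)}\sigma\big)\,ds\,dt,$$
*and define $\eta$ by*
$$\operatorname{dist}(p,\tilde p)^2=\epsilon^2-\tfrac13\bar KW^2+\eta\,K^2\rho^2W^2.\tag{3.1}$$

*(i) We have $\eta\le\Psi(\sqrt K\rho)$, where*
$$\Psi(\lambda)=\frac{\sinh^2\lambda-\lambda^2-\lambda^4/3}{\lambda^6}=\frac2{45}+\frac{\lambda^2}{315}+\cdots.$$
*For no $\lambda>0$ can $\Psi(\lambda)$ be replaced by a smaller number.*

*(ii) If $K\rho^2\le1$, $K\epsilon^2\le1$ and $1.2\,\epsilon<\operatorname{inj}(p)$, then $-\frac12\le\eta\le\frac1{20}$.*

*Proof.* We first compute the energy of the curve $c(t)=\operatorname{Exp}_q(x(t))$. Then we estimate by how much it exceeds $\operatorname{dist}(p,\tilde p)^2$. Let $u,z,Q$ be as in Section 2.2, and let $\|\cdot\|_2$ denote the $L^2(0,1)$ norm.

*The energy.* Put $E=\tilde\Delta-\Delta$. Since $|x\wedge E|=W$, the component $E^\perp$ orthogonal to $x=x(t)$ has length $W/|x|$. By (2.3),
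$$|u|^2=|\theta_xE|^2=\epsilon^2+2\langle E^\perp,(\theta_x-I)E^\perp\rangle+|(\theta_x-I)E^\perp|^2.$$
Moreover, $\langle T_sE^\perp,E^\perp\rangle=\sec(P_{sx}\sigma)W^2$. With $\lambda=\sqrt K|x|$ and $S=S(\lambda)$, the estimates (2.4) give
$$|u|^2=\epsilon^2-2W^2\int_0^1s(1-s)\sec(P_{sx}\sigma)\,ds+e(t)\frac{W^2}{|x|^2},$$
where
$$-2\Big(S-1-\frac{\lambda^2}6\Big)\le e(t)\le2\Big(S-1-\frac{\lambda^2}6\Big)+(S-1)^2=\lambda^4\Psi(\lambda).$$
The function $\Psi$ is increasing and $|x|\le\rho$. Integrating and using $\operatorname{dist}(p,\tilde p)^2\le\|u\|_2^2$ proves the bound in (i). Since $\Psi(1)<0.048$, the upper bound in (ii) follows as well.

For $K\rho^2\le1$, the inequality $2(\sinh1-7/6)<0.02$ also yields
$$\|u\|_2^2\ge\epsilon^2-\tfrac13\bar KW^2-0.02K^2\rho^2W^2.\tag{3.2}$$

*Sharpness.* In the hyperbolic plane of curvature $-K$, take $\delta=\tilde\delta=\rho$ and let $s_0\to0$. Then $\operatorname{dist}(p,\tilde p)/s_0\to\rho S(\sqrt K\rho)$, $\epsilon/s_0\to\rho$ and $W/s_0\to\rho^2$. Hence $\eta\to\Psi(\sqrt K\rho)$.

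*The energy excess.* Assume the hypotheses of (ii). The speed of $c$ is at most $1.2\,\epsilon$, so Lemma 2.2(ii) applies, with $\|A(t)\|\le0.54\,t^2$. Both $Y=X$ and $Y=z$ satisfy $\langle Y,\dot Y\rangle=\langle Y,u\rangle$, and therefore
$$\frac d{dt}\frac{|Y|^2}t=|u|^2-\Big|u-\frac Yt\Big|^2.$$
Put $g=u-X/t$ and $g_0=u-z/t$. Integration gives
$$\|u\|_2^2-\operatorname{dist}(p,\tilde p)^2=\|g\|_2^2,\qquad\|g_0\|_2^2=\|u\|_2^2-|z(1)|^2=\min_{v\in T_q\mathcal M}\|u-v\|_2^2.\tag{3.3}$$

Since $AX=0$, we have $g-g_0=-t^{-1}\int_0^tAg$. By the Cauchy–Schwarz inequality, $|g-g_0|\le0.54\,t^{3/2}\|g\|_2/\sqrt5$. Thus
$$\|g\|_2\le\|g_0\|_2+0.121\|g\|_2 .$$

To bound $g_0$, choose $v=Q(\frac12)^TE$ in (3.3). From $u=Q^T\theta_xE$, (2.5) and (2.6), we get
$$|u(t)-v|\le0.18K\rho W+0.73KW\epsilon\,|t-\tfrac12|.$$
As $\epsilon\le2\rho$, this gives $\|g_0\|_2\le(0.18+0.73/\sqrt3)K\rho W\le0.602K\rho W$. Hence $\|g\|_2\le0.69K\rho W$. Combining this with (3.2) and (3.3), we find $\eta\ge-0.02-0.69^2>-\frac12$. ∎

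**Remark 1.**

(i) Part (i) uses the curvature only on the image of the triangle with vertices $0,\Delta,\tilde\Delta$. Differentiating along rays gives
$$|\bar K-\sec(\sigma)|\le\tfrac14(\delta+\tilde\delta)\max\|\nabla R\|,$$
with the maximum taken over that image. For $\delta=\tilde\delta$, we obtain
$$\operatorname{dist}(p,\tilde p)\le s_0\delta\big(1-\tfrac16\sec(\sigma)\delta^2+\mathcal O(\delta^3)\big)+\mathcal O(s_0^3).$$
Adding a radial step of length $|\delta-\tilde\delta|$ recovers (1.2).

(ii) Since $W\le\rho\epsilon$, part (ii) determines $\operatorname{dist}(p,\tilde p)^2/\epsilon^2$ up to $\frac12K^2\rho^4$. Under its hypotheses, the error is damped if $\bar K>\frac3{20}K^2\rho^2$ and amplified if $\bar K<-\frac32K^2\rho^2$. This applies even if the curvature of $\mathcal M$ takes both signs.

If only a lower curvature bound is known, the first summand in (1.3) can be removed.

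**Proposition 3.2.** *Assume only that $\sec\ge-\kappa^2$ with $\kappa>0$, and that $s\mapsto\operatorname{Exp}_q(s\Delta)$ is minimizing on $[0,1]$. Then*
$$\operatorname{dist}(p,\tilde p)\le\frac2\kappa\operatorname{arsinh}\frac{\epsilon\sinh\kappa\rho}{2\rho},$$
*with equality in the hyperbolic plane of curvature $-\kappa^2$ when $\delta=\tilde\delta$.*

*Proof.* As in [7], we start from (F3) and the hyperbolic law of cosines:
$$\sinh^2\frac{\kappa\operatorname{dist}(p,\tilde p)}2\le\sinh^2\frac{\kappa(\delta-\tilde\delta)}2+\sinh(\kappa\delta)\sinh(\kappa\tilde\delta)\sin^2\frac{s_0}2.$$
Apply $\sinh\kappa y\le\kappa y\,S(\kappa\rho)$, valid for $0\le y\le\rho$, to each hyperbolic sine on the right. Since $\epsilon^2=(\delta-\tilde\delta)^2+4\delta\tilde\delta\sin^2(s_0/2)$, the right-hand side is at most $\kappa^2S(\kappa\rho)^2\epsilon^2/4$. In the stated case all steps are equalities, in agreement with [7, Prop. 5]. ∎

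## 4. Hermite interpolation errors on Riemannian manifolds

The plan is to split $\gamma=\operatorname{Log}_q\circ f$ into the development of $f$ and a remainder. Only the development is differentiated four times. For the remainder, one derivative suffices.

### 4.1. The Euclidean case

With $\tau=t/h$ and $a=3\tau^2-2\tau^3\in[0,1]$, the cubic interpolant is
$$H\gamma(t)=(1-a)\gamma(0)+a\gamma(h)+h\tau(1-\tau)^2\dot\gamma(0)-h\tau^2(1-\tau)\dot\gamma(h).\tag{4.1}$$
The classical scalar error bound, applied in every direction, gives
$$|z-Hz|\le\frac{h^4}{384}\max|z^{(4)}|\tag{4.2}$$
for $z\in C^4$.

Now let $e\in C^1$ satisfy $e(0)=0$ and $|\dot e(t)|\le\mu t^3$. Then
$$e(t)-He(t)=(1-a)\int_0^t\dot e-a\int_t^h\dot e+h\tau^2(1-\tau)\dot e(h),$$
so that
$$|e-He|\le\big(\tfrac14+\tfrac4{27}\big)\mu h^4\le0.4\,\mu h^4.\tag{4.3}$$

### 4.2. Transfer to the manifold setting

Let $q=f(0)$, $V_j=\max_{[0,h]}|D^j\dot f|$ and $L=V_0h$. Assume that
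$$L<\operatorname{inj}(q),\qquad KL^2\le1.\tag{4.4}$$
From now on, $u,z,Q,X$ refer to the curve $f$, with $\Pi_0=I$. By (2.6),
$$\dot\gamma=u+(Q-I)u-(\theta_\gamma-I)\dot\gamma.\tag{4.5}$$

The operator $\theta_\gamma-I$ is only of order $t^2$. We gain a further power of $t$ because $\dot\gamma$ is almost radial.

**Lemma 4.1.** *If $f\in C^2$ satisfies (4.4), then $|\dot\gamma(t)-u(t)|\le0.3\,KV_0^2V_1t^3$.*

*Proof.* Put $Z=tu-X$. By (2.7),
$$\dot Z=t\dot u-Au=t\dot u-AZ/t.$$
The first expression shows that $C_0=\sup_{t>0}|Z|/t^2$ is finite. The second gives $|\dot Z|\le V_1t+\frac38KV_0^2C_0t^3$. Hence $C_0\le V_1/2+3C_0/32$, that is, $C_0\le\frac{16}{29}V_1$.

The vector $P_\gamma\gamma$ is the gradient of $r^2/2$ at $f(t)$, so $\gamma=QX$. Together with (2.5) and (2.6), this yields
$$0.82\,|\gamma\wedge\dot\gamma|\le|\gamma\wedge\theta_\gamma\dot\gamma|=|X\wedge u|=\frac{|X\wedge Z|}t\le V_0|Z|.$$
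Thus $|\gamma\wedge\dot\gamma|\le0.68\,V_0V_1t^2$. Since $\|Q(t)-I\|\le\int_0^t\|\omega_\gamma(\dot\gamma)\|$, equations (4.5) and (2.5) give
$$|\dot\gamma-u|\le0.68\Big(\frac{0.73}3+0.18\Big)KV_0^2V_1t^3\le0.3\,KV_0^2V_1t^3.\qquad∎$$

**Theorem 4.2.** *Let $|\sec|\le K$, and let $f\in C^4([0,h],\mathcal M)$ satisfy (4.4). Then the Hermite interpolant (1.1) satisfies*
$$\max_{0\le t\le h}\operatorname{dist}(f(t),c(t))\le\Big(1+\frac{KL^2}4\Big)\Big(\frac{V_3}{384}+\frac{KV_0^2V_1}8\Big)h^4.\tag{4.6}$$
*If in addition $\sec\ge0$, the first factor may be omitted.*

*Proof.* Write $\gamma=z+e$. Apply (4.2) to $z$, and apply (4.3) with Lemma 4.1 to $e$. This gives
$$|\gamma-H\gamma|\le\Big(\frac{V_3}{384}+0.12\,KV_0^2V_1\Big)h^4.$$
For $\sec\ge0$, the claim follows from (F3) with $\kappa=0$.

In general, we have $|\gamma|\le L$, $|\dot\gamma(0)|\le V_0$ and $|\dot\gamma(h)|\le V_0/0.82\le1.22V_0$. By (4.1),
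$$|H\gamma|\le L\big(\tau+2.22\,\tau^2(1-\tau)\big)\le L\big(1+(1-\tau)(2.22\,\tau-1)\big)\le1.17L.$$
On the segment from $\gamma(t)$ to $H\gamma(t)$, (2.4) therefore gives $\|\theta_x\|\le S(1.17\sqrt KL)$. This is at most $1+KL^2/4$, because $S(1.17)<1.25$. Measuring the image of the segment proves (4.6). ∎

The theorem applies to each piece of a composite $C^1$ interpolant. For $K\to0$, it reduces to the sharp Euclidean bound (4.2).

### 4.3. Schemes of higher order

A *linear scheme* consists of finitely many nodes $\tau_i\in[0,1]$ and bounded real functions $a_i,b_i$ on $[0,1]$. It approximates $f$ by $\operatorname{Exp}_q\circ I_h\gamma$, where
$$I_h\gamma(h\tau)=\sum_i\big(a_i(\tau)\gamma(h\tau_i)+h\,b_i(\tau)\dot\gamma(h\tau_i)\big).$$
Lagrange and first-order Hermite interpolation of any degree are examples.

For $m\ge0$ and $B\ge1$, let $\mathcal C_m(B)$ be the class of pairs $(\mathcal M,f)$, of any dimension, with $f\in C^{m+4}([0,h],\mathcal M)$ and
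$$\operatorname{inj}(f(0))\ge1/B,\qquad\|\nabla^jR\|\le B\quad(0\le j\le m),\qquad V_j\le B\quad(0\le j\le m+3).$$

**Theorem 4.3.** *Let a linear scheme reproduce all polynomials of degree at most $m+3$. There is a constant $C$, depending only on $m$, $B$ and the scheme, such that*
$$\max_{0\le t\le h}\operatorname{dist}\big(f(t),\operatorname{Exp}_q(I_h\gamma(t))\big)\le Ch^{m+4}$$
*for all $h\le1/(2B^2)$ and all $(\mathcal M,f)\in\mathcal C_m(B)$.*

*Proof.* Condition (4.4) holds with $K=B$. For a vector- or tensor-valued function $F$ on $[0,h]$, write $F\in\mathcal T_n$ if
$$F(t)=\sum_{j<n}F_jt^j+\mathcal O(t^n),$$
with the coefficients and the implied constant bounded in terms of $m$ and $B$. Dependence on a parameter $s\in[0,1]$ is understood to be uniform. This property is preserved by sums, by composition and evaluation of multilinear maps, and by integration in $s$. Integration in $t$ maps $t^k\mathcal T_n$ to $t^{k+1}\mathcal T_n$.

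We have $u\in\mathcal T_{m+3}$, so $\dot\gamma\in\mathcal T_3$ by Lemma 4.1. Suppose that $\dot\gamma\in\mathcal T_n$ with $3\le n\le m+3$, and put $\nu=\min(m,n-1)$. Then $\gamma\in t\mathcal T_n$. The constant terms of $\dot\gamma$ and $\gamma/t$ agree, so
$$w:=\dot\gamma-\gamma/t\in t\mathcal T_\nu.$$
Taylor's formula along the radial geodesic gives
$$R_{s\gamma}=\sum_{j<\nu}\frac{s^j}{j!}\big(\nabla^j_{\gamma,\dots,\gamma}R\big)_q+\mathcal O(t^\nu)\in\mathcal T_\nu.$$
Hence $T_s\in t^2\mathcal T_\nu$ for $x=\gamma$.

The $k$-th Picard term of (2.1) lies in $t^{2k+1}\mathcal T_\nu$, and the terms with $k\ge\nu$ sum to $\mathcal O(t^{2\nu+1})$. Thus $J\in t\mathcal T_\nu$. By (2.1)–(2.3),
$$(\theta_\gamma-I)\dot\gamma=(\theta_\gamma-I)w\in t^3\mathcal T_\nu,\qquad\omega_\gamma(\dot\gamma)=\omega_\gamma(w)\in t^2\mathcal T_\nu.$$
In the same way, the Picard series of (2.6) gives $Q-I\in t^3\mathcal T_\nu$. Now (4.5) shows that $\dot\gamma\in\mathcal T_{\nu+3}$, where $\nu+3=\min(m+3,n+2)$. By induction, $\dot\gamma\in\mathcal T_{m+3}$.

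Therefore $\gamma$ is a polynomial of degree at most $m+3$ plus a remainder $e$ with $|e|+h|\dot e|\le Ch^{m+4}$. It follows that $|\gamma-I_h\gamma|=|e-I_he|\le Ch^{m+4}$. Both $\gamma$ and $I_h\gamma$ are $\mathcal O(h)$, so (2.4) carries the estimate to $\mathcal M$. ∎

**Remark 2.** For $m=1$, the proof also identifies the leading error term of (1.1). Put $v_0=\dot f(0)$ and $v_1=D\dot f(0)$. Then $\gamma=tv_0+\mathcal O(t^2)$ and $w=\frac t2v_1+\mathcal O(t^2)$. By (2.1), (2.2) and (2.6), each of the terms $(Q-I)u$ and $-(\theta_\gamma-I)\dot\gamma$ equals $\frac{t^3}{12}R(v_1,v_0)v_0+\mathcal O(t^4)$.

By (2.4), $\operatorname{Exp}_q$ changes distances by a factor $1+\mathcal O(h^2)$ on a ball of radius $\mathcal O(h)$. Hence
$$\operatorname{dist}(f(t),c(t))=\frac{t^2(h-t)^2}{24}\,\big|D^3\dot f+R(D\dot f,\dot f)\dot f\big|_{t=0}+\mathcal O(h^5).$$
The expression inside the norm is the Euler–Lagrange operator of Riemannian cubics [14].

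For a fixed smooth curve, centering at the other endpoint thus changes the size of the error by only $\mathcal O(h^5)$. This agrees with the nearly identical errors observed in [20, §5.3].

The formula also shows that the curvature term in (4.6) is needed. On a sphere of curvature $K$, a curve with $D^2\dot f=0$ and nonzero $v_0\perp v_1$ has maximal error asymptotic to $KV_0^2V_1h^4/384$.

### 4.4. Column-orthogonal matrices

The Stiefel manifold $St(n,r)$, $2\le r<n$, with the canonical metric satisfies $0\le\sec\le\frac54$ and $\operatorname{inj}\ge2\pi/\sqrt5$ [16, 21]. If $V_0h\le2/\sqrt5$, Theorem 4.2 therefore gives
$$\operatorname{dist}(f(t),c(t))\le\Big(\frac{V_3}{384}+\frac5{32}V_0^2V_1\Big)h^4,$$
with constants independent of $n$ and $r$.

## 5. Examples and order barriers

For a fixed smooth manifold and a fixed smooth curve, raising the polynomial degree gives any desired order. The examples below show that this fails uniformly over $\mathcal C_m(B)$. Accordingly, the surfaces depend on $h$.

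### 5.1. Linear schemes

**Theorem 5.1.** *For every $m\ge0$ and every linear scheme, there is $c_*>0$ with the following property. For all sufficiently small $h$, some pair in $\mathcal C_m(1)$ has maximal error at least $c_*h^{m+4}$. The curve can be chosen with $|D^j\dot f|=1$ for all $j$.*

*Proof.* Fix $\tau_*\in(0,1)$ that is not a node. Let $\chi=b\chi_0$, where $b>0$ and $\chi_0$ is smooth, with $\chi_0(\tau_*)=1$ and compact support in $(0,1)$ away from the nodes. Equip $\mathbb C$ with the metric
$$dr^2+G(r)^2d\varphi^2,\qquad G(r)=r+h^{m+3}\chi'(r/h).$$
For small $h$, this metric is smooth and complete, and $G\ge r/2$. The map $\operatorname{Exp}_0$ is the identity, so $\operatorname{inj}(0)=\infty$.

After rescaling lengths by $1/h$, the metric differs from the Euclidean one by $\mathcal O(bh^{m+2})$ in $C^{m+2}$, on a fixed annulus. Hence $\|\nabla^jR\|=\mathcal O(bh^{m-j})$ for $j\le m$. Fix $b$ so that these norms are at most $1$.

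Let $F(r)=\int_0^rG=r^2/2+h^{m+4}\chi(r/h)$. Define $f=\gamma=re^{i\varphi}$ by
$$\dot r=\sqrt{1-F^2/G^2},\qquad\dot\varphi=F/G^2,\qquad r(0)=\varphi(0)=0.$$
This curve has unit speed, and its angle $\alpha$ with $\partial_r$ satisfies $G\sin\alpha=F$. Differentiating this identity shows that the geodesic curvature $\dot\alpha+G'\dot\varphi$ equals $1$. Thus $|D^j\dot f|=1$ for all $j$. For $\chi=0$, we get the Euclidean circle $\gamma_0=r_0e^{it/2}$ with $r_0=2\sin(t/2)$.

With $\psi(\tau)=\chi(\tau)/\tau$, expansion gives
$$\frac{F^2}{G^2}=\frac{r^2}4+\mathcal O(h^{m+4}),\qquad\frac F{G^2}=\frac12-h^{m+2}\psi'(r/h)+\mathcal O(h^{2m+4}).$$
By Gronwall's lemma, $|r-r_0|+h|\dot r-\dot r_0|=\mathcal O(h^{m+5})$ on $[0,h]$. In particular, $r/h=t/h+\mathcal O(h^2)$, and so
$$\dot\varphi=\tfrac12-h^{m+2}\psi'(t/h)+\mathcal O(h^{m+4}),\qquad\varphi=\tfrac t2-h^{m+3}\psi(t/h)+\mathcal O(h^{m+5}).$$
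Consequently,
$$\gamma-\gamma_0=-ih^{m+4}\chi(t/h)+\mathcal O(h^{m+5}),\qquad\dot\gamma-\dot\gamma_0=-ih^{m+3}\chi'(t/h)+\mathcal O(h^{m+4}).$$

Since $\chi$ vanishes near the nodes, $I_h\gamma-I_h\gamma_0=\mathcal O(h^{m+5})$. At $t=h\tau_*$, however, the two curves differ by $bh^{m+4}+\mathcal O(h^{m+5})$. One of the two tangent space errors is therefore at least $bh^{m+4}/3$. In both metrics, distances are at least half the Euclidean ones. ∎

### 5.2. Arbitrary methods based on Exp and Log

Fix finitely many nodes $\tau_i$ and a point $\tau_*\in(0,1)$ that is not a node. An *$N$-step method* is a deterministic procedure that acts on surfaces $(\mathbb R^2,g)$ with injectivity radius at least $1$, as follows.

1. It receives $h$ and the values and all derivatives of $f$ at the times $h\tau_i$.
2. It makes at most $N$ adaptively chosen calls of Exp or Log, the latter for points at distance less than $1$. Each call reveals the geodesic segment concerned, together with $g$ and all its derivatives along that segment.
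3. Without other access to $g$, it returns an approximation to $f(t_*)$, where $t_*=h\tau_*$.

Such calls also supply inner products, parallel transports, and the differentials of Exp and Log. In particular, (1.1) is a method of this kind.

**Theorem 5.2.** *For all $m\ge0$, $N$, nodes and $\tau_*$ as above, there are $c_*,h_*>0$ with the following property. For every $N$-step method and every $h\le h_*$, there is a pair in $\mathcal C_m(2)$, with injectivity radius at least $1$ and $D^2\dot f=0$, on which the error is at least $c_*h^{2m+4}$.*

*Proof.* Run the method on the Euclidean plane with $f_0(t)=(t,t^2/2)$. The queried segments lie on at most $N$ lines. We shall move $f(t_*)$ by changing the metric away from these lines. All implied constants depend only on $m$, $N$, the nodes and $\tau_*$.

*A region that is not queried.* For each vertical line, mark its abscissa. For each line $y=ax+a'$, mark the real parts of the two complex roots of $x^2/2-ax-a'$. This gives at most $2N$ marks.

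Choose $d>0$ so that $[\tau_*-d,\tau_*+d]\subset(0,1)$ contains no node, and put $\ell=dh/(6N+3)$. The intervals $(t_*-dh,t_*)$ and $(t_*,t_*+dh)$ each contain a gap of length $3\ell$ without marks. Let $I_-$ and $I_+$ be the closed middle thirds of these gaps.

On $I_\pm$, each of the above quadratics has modulus at least $\ell^2/2$. Hence none of the lines meets the compact set
$$U=\{(x,y):x\in I_-\cup I_+,\ |y-x^2/2|\le\ell^2/4\}.$$

*A second curve and metric.* Let $\mu=bh^{2m+4}$ with $0<b\le1$. By rescaling a fixed profile, choose a smooth function $\beta$ that rises from $0$ to $\mu$ within $I_-$, returns to $0$ within $I_+$, and is otherwise locally constant. Then $\beta^{(j)}=\mathcal O(\mu h^{-j})$. Put
$$f_1(t)=\big(t,\,t^2/2+\beta(t)\big),\qquad s=t+\beta'(t).$$
The Euclidean curvatures of $f_0$ and $f_1$ are $k_0=(1+t^2)^{-3/2}$ and $k_1=(1+\beta'')(1+s^2)^{-3/2}$. Define
$$\phi_0=\frac12\log\frac{1+t^2}{1+s^2},\qquad\phi_1=\frac{k_1-e^{\phi_0}k_0}{\sqrt{1+s^2}}+\frac{s\,\phi_0'}{1+s^2}.$$
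Both functions vanish outside $I_-\cup I_+$.

Let $\zeta$ be a smooth cut-off function, supported in $[-1,1]$ and equal to $1$ near $0$. With $\xi=y-x^2/2-\beta(x)$, set
$$\phi(x,y)=\zeta(8\xi/\ell^2)\big(\phi_0(x)+\xi\,\phi_1(x)\big),\qquad g=e^{2\phi}(dx^2+dy^2).$$
For small $h$ we have $\mu\le\ell^2/8$, so $\phi$ is supported in $U$.

Along $f_1$, with the unit normal $n=(-s,1)/\sqrt{1+s^2}$, we have $\phi=\phi_0$ and
$$\partial_n\phi=\sqrt{1+s^2}\,\phi_1-\frac{s\,\phi_0'}{\sqrt{1+s^2}}=k_1-e^{\phi_0}k_0.$$
In the metric $g$, the curve $f_1$ thus has speed $\sqrt{1+t^2}$ and geodesic curvature $e^{-\phi_0}(k_1-\partial_n\phi)=k_0$. Its development is congruent to $f_0$. Hence $|\dot f_1|\le2$, $|D\dot f_1|=1$ and $D^2\dot f_1=0$.

*Curvature and injectivity radius.* We have $s^2-t^2=\beta'(2t+\beta')$ with $0\le t\le h$, and $k_1=(1+\beta'')e^{3\phi_0}k_0$. Therefore
$$\phi_0^{(j)}=\mathcal O(\mu h^{-j}),\qquad\phi_1^{(j)}=\mathcal O(\mu h^{-2-j}).$$
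On $U$, the partial derivatives of $\xi/h^2$ of order $j\ge0$ are $\mathcal O(h^{-2j})$. Those of $\phi$ are consequently $\mathcal O(\mu h^{-2j})$. Thus $\|\phi\|_{C^{m+2}}=\mathcal O(b)$, and we may fix $b$ so that $\|\nabla^jR\|\le1$ for $j\le m$.

Furthermore, $\|\phi\|_{C^1}=\mathcal O(h^2)$, so $g$-geodesics have Euclidean curvature $\mathcal O(h^2)$. For small $h$, they cannot form loops of length at most $2$. By (F4), the injectivity radius is at least $1$.

*The method cannot distinguish the two pairs.* The samples agree. Every queried segment avoids $U$, so it is also a $g$-geodesic, and the two metrics coincide near it. Segments from Log calls have length less than $1$, so they remain the unique minimizers. By induction over the calls, the method returns the same point in both cases.

Finally, $|f_1(t_*)-f_0(t_*)|=\mu$, and $g$-distances are at least half the Euclidean ones. One of the two errors is therefore at least $\mu/4$. ∎

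## 6. Conclusions and final remarks

For data that are small relative to the curvature bound and the injectivity radius, an averaged sectional curvature describes error propagation in normal coordinates up to an explicit two-sided remainder. Under the step size condition (4.4), the cubic Hermite method of [20] has an explicit fourth-order error bound. When only the sectional curvature is controlled, this order is optimal in the sense of Theorem 5.2. For linear schemes, each controlled derivative of the curvature permits exactly one further order.

We have not optimized the constants $\frac12$ in Theorem 3.1(ii) and $\frac18$ in Theorem 4.2. The interpolation bounds assume that the translated velocity $d(\operatorname{Log}_q)(\dot f)$ is computed exactly, so finite difference errors must be added separately. For $m\ge1$, we have not determined whether general methods based on Exp and Log can exceed order $m+4$. Theorem 5.2 only rules out orders above $2m+4$.
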